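\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bd}{\boldsymbol{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{``It Takes a Village to Hurt One Man.''\\ How Much Individual Bias Do\\ Group Fairness Assumptions Allow?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Individual Bias under Group Fairness Assumptions}
\institute{}
\maketitle

\begin{abstract}
Post-processing methods assume that bias can be undone by giving each sensitive group its own thresholds. We ask how badly one member of a group can be misjudged while this assumption remains exactly true. For a random group of $m$ individuals and $n\ge3$ labels, we prove that the answer, measured in log-odds after removing a group-wide rescaling and shift, is
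\[
m^{1-n}\exp\Big((1+o(1))\sqrt{2\ln(n-1)\ln m}\Big).
\]
The second factor comes from a cascade: an error on one person can be concealed by smaller errors on many others, which must be concealed in turn. We also determine how large the cascade must be. If only $m^\theta$ people may be misjudged, the same formula holds with $\theta\ln m$ in place of $\ln m$. Monotonicity of the bias, which has been proposed as a characterization of the assumption, turns out to be much weaker. Under a monotone bias, the best thresholds may treat only a fraction $2/n$ of the group correctly.
\end{abstract}

\section{Introduction}
Group fairness corrects the treatment of communities, but every decision falls on a person. When a school sorts its students into tracks using biased evaluations, adjusting the thresholds for a whole group does little for the one student whom a teacher has singled out.

Favier and Calders~\cite{FC} made this concern precise. They listed five assumptions on which fair models tacitly rely, and argued that all of them overlook discrimination inside a group. The central one, Affirmative Action, says that every unbiased decision can be recovered from the biased data by group-specific thresholds.

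A real group is finite, however, and there are gaps between its members. A small enough error on one person changes no optimal decision, so the assumptions do tolerate some individual bias. How much?

With two labels, any distortion that keeps the ranking is tolerated, however irregular it is. With $n\ge3$ labels, people can also trade labels around a cycle, and the bias must not reverse the value of such a trade. Each of the $m$ members of a group takes part in about $m^{n-1}$ trades. This suggests that one person's scores can be moved by about $m^{1-n}$, and we show that, up to logarithms, they can be moved no further if nobody else is touched.

Now suppose that other people may be touched too. Moving one person by $K$ times this amount upsets about $K$ trades. Each can be repaired by moving its other $n-1$ participants $n-1$ times less far. These moves upset further trades, and so on, until about
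\[
K\cdot\frac{K}{n-1}\cdot\frac{K}{(n-1)^2}\cdots\approx\exp\frac{(\ln K)^2}{2\ln(n-1)}
\]
people are involved. Setting this equal to $m$ gives the formula in the abstract.

In this work we prove both halves of this picture. The cascade can be carried out (Theorem~\ref{thm:lower}), and no other bias does substantially more harm (Theorem~\ref{thm:upper}). The second statement assumes no continuity, no parametric form and no bound on the size of the bias.

\section{Related Work}
We use the fair world framework~\cite{wick,favier23}, in which the observed probabilities are a distorted copy of inaccessible fair ones. The closest work is~\cite{FC}, whose Theorems~2 and~3 identify two of the assumptions with monotonicity of the bias. Goethals et al.~\cite{goethals} use this theory to interpret reranking within groups. These results are qualitative. We give a quantitative one, and we also show that monotonicity is not sufficient when $n\ge3$.

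It is known that three or more outcomes can force a distortion to be a power law. Chambers et al.~\cite{CMR} prove this for continuous distortions of the simplex that commute with conditioning; see also~\cite{AS}. Mattei and Loureiro~\cite{ML} characterize temperature scaling among linear recalibrations. Such results explain why we measure individual bias from a power law. They concern maps defined on a continuum and give no rate on a finite group.

The set of optimal decisions on a finite group is the combinatorial type of a tropical hyperplane arrangement~\cite{DS}. Ardila and Ceballos~\cite{AC} observed, in the language of lozenge tilings, that pairwise rankings do not determine this type. Example~\ref{ex} is an instance of their observation. Recently, Allamigeon et al.~\cite{ACGG} proved that there are $m^{(n-1)^2m+o(m)}$ generic types. This count suggests a resolution of $m^{1-n}$ in each of the $(n-1)m$ coordinates, but it does not bound the distance between two configurations of the same type. Our theorems determine that distance around a random configuration.

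A similar question is studied in ordinal embedding, where points are recovered from comparisons of distances~\cite{KL,arias}. Ellenberg and Jain~\cite{EJ} obtain nearly sharp worst-case rates on the line. For random points they give a lower bound by moving one point at a time, which is the first step of the heuristic above, and they ask whether the set of consistent configurations is round or pointy. To our knowledge, the cascade and its rate have not appeared in these settings.

Finally, we borrow three tools: the description of efficient divisions by cyclic trades~\cite{weller,barbanel} (see~\cite{cherry} for the link between fair division and classification), an inequality of Rudelson~\cite{rudelson}, and the expander mixing argument~\cite{AlonChung}.

\section{Notation and Problem Setting}
The assumptions we study apply to each sensitive group separately, so we fix one group $A$ of $m$ equally weighted individuals. There are $n\ge3$ labels $y_1,\dots,y_n$. Each $x\in A$ has \emph{fair} probabilities $p_f(y_i|x)$ and \emph{unfair} probabilities $p_u(y_i|x)$, all positive. We refer to $p_u$ as the \emph{bias}, and we work with the log-odds
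\[
f_{ij}(x):=\ln\frac{p_f(y_i|x)}{p_f(y_j|x)},\qquad u_{ij}(x):=\ln\frac{p_u(y_i|x)}{p_u(y_j|x)}.
\]
A \emph{decision} is a map $\bd$ from $A$ to the simplex $\Delta^n$ of distributions on the labels. Its performance on label $i$ is $\Phi^f_i(\bd):=\sum_x d_i(x)p_f(y_i|x)$. We write $\bd<_f\bd'$ if $\Phi^f(\bd)\le\Phi^f(\bd')$ in every coordinate and the two vectors differ. A decision is \emph{$f$-maximal} if there is no such $\bd'$. The same definitions apply to $u$.

\begin{theorem}[Weller's Theorem~\cite{weller}, finite positive case]
A decision $\bd$ is $f$-maximal if and only if there are thresholds $w\in\RR^n$ such that
\[
d_i(x)>0\ \Rightarrow\ f_{ij}(x)\ge w_i-w_j\quad\text{for all }x,i,j.
\]
\end{theorem}
In particular, a maximal decision stays maximal when restricted to a subset, and a maximal decision on a subset extends to one on $A$.

\begin{example}\label{ex}
Three students must be assigned to three school tracks. Their probabilities, in percent, are as follows.
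\[
\begin{array}{c|ccc}
p_f&y_1&y_2&y_3\\\hline
x_1&50&40&10\\ x_2&10&50&40\\ x_3&40&10&50
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
p_u&y_1&y_2&y_3\\\hline
x_1&40&50&10\\ x_2&10&40&50\\ x_3&50&10&40
\end{array}
\]
The odds of $y_1$ against $y_2$ are $\frac54,\frac15,4$ in the first table and $\frac45,\frac14,5$ in the second, so both tables rank the students in the same way. By symmetry, this holds for every pair of tracks. The decision $x_i\mapsto y_i$ is $f$-maximal. Yet no thresholds on $p_u$ produce it, since according to $p_u$ all three tracks gain when every student moves to the next one.
\end{example}

Some biases treat all members of the group alike. We call a bias a \emph{power law} if $p_u(y_i|x)\propto\exp(b_i)\,p_f(y_i|x)^\alpha$ for some $\alpha\ge0$ and $b\in\RR^n$, that is, if $u_{ij}=\alpha f_{ij}+b_i-b_j$. For $\alpha>0$ such a bias only relabels the thresholds. We are interested in what is left once it has been removed.

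\begin{definition}[Harm and Victims]
Given $D\subseteq\Delta^n$, let $A_D$ be the set of individuals whose fair probabilities lie in $D$. The \emph{harm} $H(p_u)$ is the infimum of all $h\ge0$ for which there are $\alpha\ge0$ and $b\in\RR^n$ with
\[
|u_{ij}(x)-\alpha f_{ij}(x)-b_i+b_j|\le\alpha h\quad\text{for all }i,j\text{ and all }x\in A_D.
\]
The bias has \emph{at most $V$ victims} if it agrees with a power law on all but at most $V$ individuals of $A$.
\end{definition}
The factor $\alpha$ expresses the harm in units of fair log-odds. A victim may be misjudged in either direction, and every bias has at most $m$ victims.

\begin{definition}[Random Group]
Fix a bounded probability density on $\Delta^n$ that is continuous and positive on a connected open subset $\Omega$ of the interior. Fix also a compact set $D\subset\Omega$ with non-empty interior. In a \emph{random group}, the fair probability vectors are drawn independently from this density.
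\end{definition}
The set $D$ keeps the measurement of harm away from the fringe of the population. The bias is chosen after the group has been drawn, and it may act on all of $A$.

An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as the sample size grows, with $n$ fixed. The letters $c,C$ denote positive constants that may depend on the fixed data and may change from line to line.

\section{The Assumptions on a Finite Group}
When the members of $A$ have distinct fair probabilities, the assumptions of~\cite{FC} take the following form.

\begin{definition}[Assumptions on the Order]
\emph{No Harm, No Foul} holds if $\bd<_u\bd'$ implies $\bd<_f\bd'$. \emph{Fairness as Optimization} holds if $\bd<_f\bd'$ implies $\bd<_u\bd'$.
\end{definition}
These two assumptions compare all decisions, including the poor ones.

\begin{definition}[Assumptions on the Optima]
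\emph{Affirmative Action}, or equivalently \emph{Representation Matters}, holds if every $f$-maximal decision is $u$-maximal. \emph{Double Standard} holds if every $u$-maximal decision is $f$-maximal. We call a bias \emph{admissible} if it satisfies Affirmative Action or Double Standard.
\end{definition}
Each of the five assumptions implies admissibility~\cite{FC}, so an upper bound for admissible biases applies to all of them.

\begin{definition}[Monotonicity]
A bias is \emph{monotone} if, for all $i,j,x,x'$,
\[
f_{ij}(x)\le f_{ij}(x')\iff u_{ij}(x)\le u_{ij}(x').
\]
\end{definition}
This combines the conditions in Theorems~2 and~3 of~\cite{FC}. Example~\ref{ex} shows that it does not imply Affirmative Action. The sufficiency proof in~\cite{FC} evaluates the biasing function at the threshold vectors, and these need not be the fair probabilities of any individual.

\section{Consequences for Individuals}
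\subsection{Preliminary Results}
Take distinct individuals $x_1,\dots,x_r$ and distinct labels $i_1,\dots,i_r$, with $2\le r\le n$ and $i_{r+1}:=i_1$. The corresponding \emph{exchange} is the linear form
\[
\tau(f):=\sum_{l=1}^r f_{i_li_{l+1}}(x_l).
\]
A decision \emph{supports} it if $d_{i_l}(x_l)>0$ for all $l$. We call $p_f$ \emph{generic} if no exchange has value $0$, which holds almost surely in a random group. The first lemma is the classical criterion of cyclic trades~\cite{barbanel}.

\begin{lemma}\label{lem:cycle}
A decision is $f$-maximal if and only if $\tau(f)\ge0$ for every exchange it supports. In particular, if $\tau(f)$ and $\tau(u)$ always have the same sign, then both Affirmative Action and Double Standard hold.
\end{lemma}
\begin{proof}
Weller's conditions are difference constraints on $w$. They are solvable if and only if no simple cycle of constraints has negative sum. If an individual $x$ occurs twice in such a cycle, the identity $f_{ab}(x)+f_{a'b'}(x)=f_{ab'}(x)+f_{a'b}(x)$ splits the cycle into two shorter ones. So a shortest negative cycle is an exchange.
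\qed\end{proof}

\begin{lemma}\label{lem:match}
Let $p_f$ be generic and $p_u$ admissible. For any $n$ individuals, the bijection to the labels that maximizes the product of the fair probabilities also maximizes the product of the unfair ones.
\end{lemma}
\begin{proof}
Two bijections differ by disjoint exchanges. By Lemma~\ref{lem:cycle}, a bijection is therefore a maximal decision on these individuals exactly when it maximizes the product. For $p_f$ the maximizer is unique. Both assumptions pass to subsets of $A$, by extension and restriction. Under Affirmative Action the claim follows directly. Under Double Standard, any maximizer for $p_u$ must be the unique maximizer for $p_f$.
\qed\end{proof}

We can already settle the two extremes. The assumptions on the order leave no room for bias, unless it erases all information.

\begin{proposition}\label{prop:order}
Suppose that the $m\times n$ matrix of fair probabilities has rank $n$ and that $p_u$ is not constant on $A$. If No Harm, No Foul or Fairness as Optimization holds, then $p_u=p_f$.
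\end{proposition}
\begin{proof}
Both assumptions read $\bd<_p\bd'\Rightarrow\bd<_{p'}\bd'$, where $(p,p')$ is $(p_f,p_u)$ in some order. Let $Z$ be the space of maps $v\colon A\to\RR^n$ with $\sum_iv_i=0$. Since $p$ is not constant, Lemma~\ref{lem:cycle} shows that the uniform decision can be $p$-improved in some direction $v^0\in Z$. If $v\in Z$ and $\Phi^p(v)=0$, then $v^0+tv$ is also an improving direction for every real $t$. This forces $\Phi^{p'}(v)=0$.

Hence, for each $i$, we have $\Phi_i^{p'}=\sum_kc_{ik}\Phi^p_k$ on $Z$. In terms of the columns $p_k$ and $p'_k$, this means that $c_{ii}p_i-p_i'=c_{ik}p_k$ for every $k\ne i$. The columns of $p'$ thus lie in the span of those of $p$, so $p$ has rank $n$ in both cases. There are at least two indices $k\ne i$, so $c_{ik}=0$ for all of them, and $p_i'=c_{ii}p_i$. Finally, $\sum_ip'_i=\sum_ip_i$ gives $c_{ii}=1$.
\qed\end{proof}

Monotonicity, on the other hand, guarantees very little.

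\begin{proposition}\label{prop:mono}
Under a monotone bias, every deterministic $f$-maximal decision agrees with some $u$-maximal decision on at least a fraction $2/n$ of the group. For every $n\ge3$, this is sharp for a monotone bias that is not admissible.
\end{proposition}
\begin{proof}
Restrict the decision to the people who receive its two most frequent labels. It then supports only exchanges of length two, whose signs a monotone bias preserves. So it is $u$-maximal there, and it can be extended to $A$.

For sharpness, let $A=[n]$, and for $0<\mu<1$ consider probabilities of $y_j$ given $x$ proportional to $\exp(\sgn(j-x)+\mu\mathbf 1_{j=x})$. For $i<j$, the log-odds of $y_j$ against $y_i$ are
\[
0\ \text{ if }x\notin[i,j],\qquad 1-\mu\ \text{ if }x=i,\qquad 1+\mu\ \text{ if }x=j,\qquad 2\ \text{ otherwise}.
\]
Their order does not depend on $\mu$. An exchange of length $r$ supported by $x\mapsto y_x$ has value at least $r\mu-(r-2)$, with equality when $i_1<\dots<i_r$. Take $\mu=1-1/n$ for $p_f$ and $\mu=1/4$ for $p_u$. Then $x\mapsto y_x$ is the only $f$-maximal bijection, while no $u$-maximal decision gives three individuals their own labels with positive probability. Double Standard fails too, because a bijection maximizing the unfair product is not $f$-maximal.
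\qed\end{proof}

\subsection{The Signs of Random Sums}
The upper bound reduces to a problem on the line. Let $S_1,\dots,S_n$ be independent samples of $N$ points from the uniform distribution $\lambda$ on $I=[-1,1]$. Let $S$ be their disjoint union and put $\ell:=\ln N$. For integers $0\le k\le2\sqrt\ell$, define
\[
K_k:=\ell^{2n}(n-1)^k=N^{o(1)},\qquad \delta_k:=K_kN^{1-n}.
\]
A tuple $(s_1,\dots,s_n)$ is \emph{$(k,\pm)$-tight} if its sum lies in $\pm[0,\delta_k]$. We use the following objects.
\begin{itemize}
\item For $s\in I$ placed in position $i$, $\deg_k^\pm(s)$ counts its completions to a $(k,\pm)$-tight tuple by points $s_j\in S_j$, $j\ne i$.
\item For $s,t\in S$ in different samples, $M_k^\pm(s,t)$ counts the $(k,\pm)$-tight tuples in $\prod_iS_i$ that contain both.
\item $q_r$ is the density of a sum of $r$ independent uniform points of $I$. For $s,t$ in different samples, $Q(s,t):=q_{n-2}(s+t)/N$.
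\end{itemize}
Both matrices vanish when $s$ and $t$ belong to the same sample. Notice that $q_r\le1/2$, and that $q_{n-1}$ is continuous and positive on $I$.

\begin{lemma}\label{lem:random}
With high probability, for all $k$, both signs and all positions:
\begin{enumerate}
\item $\deg_k^\pm(s)=K_k(q_{n-1}(s)+o(1))$, uniformly in $s\in I$;
\item $\|M_k^\pm/K_k-Q\|^2\le(n-1)^{-k}/\ell$ in operator norm.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry it suffices to treat position $1$ and the block $S_1\times S_2$. We use the fact that a sum $Z$ of independent variables with values in $[0,B]$ satisfies
\begin{equation}\label{eq:mgf}
\EE\exp(Z/B)\le\exp(2\,\EE Z/B).
\end{equation}

\emph{Short intervals.} We claim that w.h.p., for $0\le r\le n-2$, every interval of length $N^{-r}$ contains at most $\ell^{2r}$ of the sums $s_3+\dots+s_{r+2}$. This is trivial for $r=0$. For the inductive step, condition on the earlier samples. The count in a fixed interval of length $2N^{-r}$ is a sum of $N$ independent terms in $[0,\ell^{2r-2}]$, with total mean at most $1$. By~\eqref{eq:mgf} it exceeds $\ell^{2r}$ with probability at most $\exp(2-\ell^2)$. A union bound over $O(N^r)$ intervals proves the claim.

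Let $\nu_j$ be the empirical measure of $S_j$. W.h.p.\ its distribution function is uniformly within $o(1)$ of that of $\lambda$. Also, by Hoeffding's inequality on a grid of mesh $1/N$, w.h.p.\ the Fourier transforms satisfy $|\hat\nu_j(\xi)-\hat\lambda(\xi)|\le N^{-1/3}$ for all $|\xi|\le N^n$. From now on, fix $S_3,\dots,S_n$ with all these properties. Write $B=\ell^{2n-4}$, $K=K_k$, $\delta=\delta_k$ and $J=\pm[0,\delta]$.

\emph{Degrees.} Let $J'$ be an interval of length at most $2\delta$. The number of sums $s_2+\dots+s_n$ in $J'$ is a sum of $N$ independent terms in $[0,B]$. Its mean is $N^{n-1}\int_{J'}\tilde q$, where
\[
\tilde q(y)=\tfrac12(\nu_3*\dots*\nu_n)([y-1,y+1])=q_{n-1}(y)+o(1)
\]
uniformly in $y$. Since $K\ge\ell^4B$, Bernstein's inequality bounds the probability of a deviation larger than $K/\ell$ by $2\exp(-c\ell^2)$. Take a union bound over the intervals with endpoints in $N^{-n}\mathbb Z\cap[-2,2]$. Approximating $J-s$ by such intervals from inside and outside proves part~1.

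\emph{A Fourier bound.} Let $F(y)$ count the tuples $(s_3,\dots,s_n)$ with $y+s_3+\dots+s_n\in J$, and put $G:=F-(K/N)q_{n-2}$. The block of $M_k^\pm-KQ$ is the matrix $\mathbf G=(G(s+t))_{s\in S_1,t\in S_2}$. We have $|G|\le B$ and $\int|G|\le2K/N$. If $\kappa$ is the uniform distribution on $J$, then
\[
\hat G(\xi)=\frac KN\Big(\hat\kappa(\xi)\prod_{j\ge3}\hat\nu_j(-\xi)-\hat\lambda(\xi)^{n-2}\Big).
\]
For $|\xi|\le N^n$ the bracket has modulus at most $nN^{-1/3}+\delta$, because $|\hat\kappa(\xi)-1|\le\delta|\xi|$ and $|\hat\lambda(\xi)|\le1/|\xi|$. For larger $|\xi|$ it is $O(1/N)$, because $|\hat\kappa(\xi)|\le2/(\delta|\xi|)$. Hence $\sup|\hat G|\le1/N$ for large $N$.

\emph{Sampling.} Rudelson's lemma~\cite{rudelson} states that, for vectors $y_1,\dots,y_N$ in a Euclidean space and independent random signs,
\[
\EE\Big\|\sum_a\pm\,y_a\otimes y_a\Big\|\le C\sqrt{\ln N}\,\max_a\|y_a\|\,\Big\|\sum_ay_a\otimes y_a\Big\|^{1/2}.
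\]
It holds in any Hilbert space, by passing to the span of the vectors. Symmetrization and the Cauchy--Schwarz inequality then give, for bounded i.i.d.\ vectors $Y_a$,
\begin{equation}\label{eq:rud}
\EE\Big\|\sum_aY_a\otimes Y_a\Big\|\le2N\|\EE\,Y_1\otimes Y_1\|+C\ell\,\EE\max_a\|Y_a\|^2.
\end{equation}
Apply this first to $Y_t=G(\cdot+t)\in L^2(\lambda)$, for $t\in S_2$. Here $\|Y_t\|^2\le BK/N$, and $\|\EE\,Y_t\otimes Y_t\|\le N^{-2}$ by Plancherel's theorem. So the Gram matrix $\Gamma$ of these vectors satisfies $\EE\|\Gamma\|\le C\ell BK/N$.

Given $S_2$, the rows $\mathbf G_s$ of $\mathbf G$ are i.i.d.\ with second moment matrix $\Gamma$. Given $s$ instead, $\|\mathbf G_s\|^2$ is a sum of independent terms in $[0,B^2]$ with total mean at most $BK$. So~\eqref{eq:mgf} and Jensen's inequality give $\EE\max_s\|\mathbf G_s\|^2\le B^2\ell+2BK\le3BK$. Applying~\eqref{eq:rud} to the rows and averaging over $S_2$, we obtain
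\[
\EE\|\mathbf G\|^2\le C\ell BK=CK^2(n-1)^{-k}\ell^{-3}.
\]
Part~2 follows from Markov's inequality and a union bound over the $O(\sqrt\ell)$ choices of $k$ and sign.
\qed\end{proof}

Let $\mathcal L$ be the space of tuples of functions $a_i(s)=\alpha s+b_i$ with a common \emph{slope} $\alpha\in\RR$ and with $\sum_ib_i=0$. We view a tuple of functions as one function on $S$, equal to the $i$-th function on $S_i$. We use the norm $\|e\|^2=N^{-1}\sum_{s\in S}e(s)^2$ and put $R:=\diag(q_{n-1}(s))+Q$.

\begin{lemma}\label{lem:gap}
With high probability, $\|Re\|\ge c\|e\|$ for every $e\colon S\to\RR$ orthogonal to $\mathcal L$.
\end{lemma}
\begin{proof}
On $L^2(\lambda)^n$ consider the self-adjoint operator
\[
(\mathcal R\psi)_i(s)=q_{n-1}(s)\psi_i(s)+\sum_{j\ne i}\int q_{n-2}(s+t)\psi_j(t)\,d\lambda(t).
\]
Expanding the square shows that $\langle\psi,\mathcal R\psi\rangle$ is a positive multiple of the integral of $(\sum_i\psi_i(s_i))^2$ over the slice $\{s\in I^n:\sum_is_i=0\}$. If this integral vanishes, then $\psi_n(-s_1-\dots-s_{n-1})=-\sum_{i<n}\psi_i(s_i)$ almost everywhere on the slice. Applying $\partial_1\partial_2$ in the sense of distributions gives $\psi_n''=0$ on $(-1,1)$. By symmetry every $\psi_i$ is affine, and it follows that $\ker\mathcal R=\mathcal L$. Since $\mathcal R$ is non-negative, and is the sum of an invertible operator and a compact one,
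\[
\langle\psi,\mathcal R\psi\rangle\ge c\operatorname{dist}(\psi,\mathcal L)^2.
\]

Cut $I$ into $N$ equal intervals, and let $\pi_i$ send the $r$-th interval to the $r$-th smallest point of $S_i$. W.h.p.\ $\sup_s|\pi_i(s)-s|=o(1)$. Put $\psi_i=e\circ\pi_i$, so that $\|\psi\|=\|e\|$. The functions $q_{n-1}(\pi_i(s))$ converge uniformly to $q_{n-1}(s)$. The kernels $q_{n-2}(\pi_i(s)+\pi_j(t))$ converge to $q_{n-2}(s+t)$ in $L^2$, because $q_{n-2}$ is bounded and continuous almost everywhere. Thus $\langle e,Re\rangle=\langle\psi,\mathcal R\psi\rangle+o(1)\|e\|^2$, uniformly in $e$. Finally, $\psi$ is orthogonal to $(a_i\circ\pi_i)_i$ for every $a\in\mathcal L$, so $\operatorname{dist}(\psi,\mathcal L)\ge(1-o(1))\|e\|$.
\qed\end{proof}

\begin{lemma}[Every Error Needs a Cascade]\label{lem:line}
With high probability the following holds for all sets $S_i\subseteq T_i\subseteq I$, all functions $\phi_i\colon T_i\to\RR$ and all $V\ge1$. Suppose that on $\prod_iT_i$
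\[
\textstyle\sum_is_i\ge0\Rightarrow\sum_i\phi_i(s_i)\ge0,\qquad \sum_is_i\le0\Rightarrow\sum_i\phi_i(s_i)\le0,
\]
and that $\phi$ agrees with a member of $\mathcal L$ outside at most $V$ points. Then there is $a\in\mathcal L$, with slope $\alpha\ge0$, such that on every $T_i$
\[
|\phi_i-a_i|\le\alpha\,\ell^{2n+1}N^{1-n}\exp\sqrt{2\ln(n-1)\ln V}.
\]
\end{lemma}
\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:random} and~\ref{lem:gap}. In particular, $c_0K_k\le\deg^\pm_k\le K_k$ for a constant $c_0>0$. For any $a\in\mathcal L$ with slope $\alpha$, the error $e=\phi-a$ satisfies
\begin{equation}\label{eq:tight}
\pm\sum_ie(s_i)\ge-|\alpha|\delta_k\quad\text{on every $(k,\pm)$-tight tuple}.
\end{equation}

\emph{Most errors are small.} We first choose $a$ and $0\le t_0\le C\delta_0$ so that the set $E_0:=\{s\in S:|e(s)|>|\alpha|t_0\}$ has size at most $V':=\min(V,c_0N/2)$. If $V\le c_0N/2$, take the given member of $\mathcal L$ and $t_0=0$. Otherwise, let $a$ be the orthogonal projection of $\phi|_S$ onto $\mathcal L$. The matrices $R^\pm:=(\diag(\deg_0^\pm)+M_0^\pm)/K_0$ satisfy $\|R^\pm-R\|=o(1)$. Summing~\eqref{eq:tight} over the tuples through a given point yields $\pm R^\pm e\ge-|\alpha|\delta_0$ entrywise. Hence, again entrywise,
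\[
|Re|\le|\alpha|\delta_0+|(R^+-R)e|+|(R^--R)e|.
\]
Lemma~\ref{lem:gap} now gives $\|e\|\le C|\alpha|\delta_0$, and Chebyshev's inequality provides $t_0$.

\emph{Large errors die out.} Put $t_{k+1}:=(n-1)t_k+\delta_k$ and $E_k:=\{s\in S:|e(s)|>|\alpha|t_k\}$. These sets decrease with $k$. Let $s\in E_{k+1}$, and take the sign opposite to that of $e(s)$. By~\eqref{eq:tight}, every tight tuple of level $k$ and of this sign through $s$ contains another point of $E_k$. Lemma~\ref{lem:random} therefore gives
\begin{align*}
c_0|E_{k+1}|&\le\frac1{K_k}\sum_{s\in E_{k+1}}\sum_{t\in E_k}(M_k^++M_k^-)(s,t)\\
&\le\frac{|E_k||E_{k+1}|}{N}+2\sqrt{\frac{|E_k||E_{k+1}|}{\ell\,(n-1)^k}}.
\end{align*}
The first term is at most $c_0|E_{k+1}|/2$. So $|E_{k+1}|\le(n-1)^{-k}|E_k|$ for large $N$, and
\[
|E_k|\le V'(n-1)^{-k(k-1)/2}.
\]
Thus $E_k$ is empty for $k=\lfloor\sqrt{2\ln V'/\ln(n-1)}\rfloor+2$, which is at most $2\sqrt\ell$. For this $k$,
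\[
t_k\le(n-1)^k(t_0+k\delta_0)\le C\sqrt\ell\,\delta_0\exp\sqrt{2\ln(n-1)\ln V'}.
\]

\emph{The remaining points.} Every $s\in T_i$ has tight completions of level $0$ and of both signs. So~\eqref{eq:tight} gives $|e(s)|\le|\alpha|((n-1)t_k+\delta_0)$, which implies the required bound with $|\alpha|$ in place of $\alpha$. In particular $|e|\le o(1)|\alpha|$. If $\alpha$ were negative, a tuple with $\sum_is_i>1$ would then have $\sum_i\phi_i(s_i)<0$. Hence $\alpha\ge0$.
\qed\end{proof}

\subsection{The Main Consequence}
We now return to the sensitive group and bound the harm by the number of victims.

\begin{theorem}\label{thm:upper}
In a random group, with high probability, for every $1\le V\le m$ every admissible bias with at most $V$ victims satisfies
\[
H(p_u)\le m^{1-n}(\ln m)^{2n+2}\exp\sqrt{2\ln(n-1)\ln V}.
\]
\end{theorem}
\begin{proof}
Put $\eta:=m^{1-n}(\ln m)^{2n+1}\exp\sqrt{2\ln(n-1)\ln V}$. Identify the interior of $\Delta^n$ with $\RR^n/\RR\mathbf 1$ by taking logarithms, so that each individual is a point $z(x)$ with $f_{ij}=z_i-z_j$. All the high probability events below depend on the group only.

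\emph{Local step.} Fix $z^0\in\Omega$ and a pair of labels, say $(1,2)$. We claim that $z^0$ has a neighbourhood on which, w.h.p., every bias as in the statement satisfies
\begin{equation}\label{eq:local}
|u_{12}-\alpha f_{12}-b|\le C\alpha\eta\quad\text{for some }\alpha\ge0,\ b\in\RR.
\end{equation}
Read indices modulo $n$, and let $\mathbf e_i$ be the standard basis. For a small $\gamma>0$, put $w=z^0-\gamma(\mathbf e_1+\mathbf e_2)$ and $z^i=w+\gamma(\mathbf e_i+\mathbf e_{i+1})$ for $i\in[n]$. These are distinct points of $\Omega$, and $z^1=z^0$. Choose $\rho<\gamma/(2n)$ so small that the boxes
\[
U_i=\{z^i+\zeta:\ \zeta_{i+1}=0,\ \|\zeta\|_\infty\le\rho\}
\]
are disjoint and contained in $\Omega$. On $U_i$ we use the coordinate
\[
s_i=\zeta_i/\rho=(f_{i,i+1}-w_i+w_{i+1})/\rho\in I.
\]

Take one individual $x_i$ from each box. Up to an additive constant, the logarithm of the fair product of a bijection $\pi$ is within $n\rho<\gamma/2$ of $\gamma\,|\{i:\pi(i)\in\{i,i+1\}\}|$. So the best bijection is the identity or the cyclic shift, according to the sign of $\sum_if_{i,i+1}(x_i)=\rho\sum_is_i(x_i)$. Almost surely this sum is never zero, and the values of $s_i$ in each box are distinct. By Lemma~\ref{lem:match}, the functions
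\[
\phi_i(s_i(x)):=u_{i,i+1}(x)\quad\text{on}\quad T_i:=\{s_i(x):z(x)\in U_i\}
\]
satisfy the sign conditions of Lemma~\ref{lem:line}. A power law corresponds to a member of $\mathcal L$, so $\phi$ agrees with such a member outside at most $V$ points.

The density is bounded below on the boxes. Hence the law of $z(x)$ is a mixture in which the uniform distribution on each $U_i$ has weight $2c$. W.h.p.\ each of these components produces at least $N=\lfloor cm\rfloor$ individuals, and the first $N$ from each give independent uniform samples $S_i\subseteq T_i$. Lemma~\ref{lem:line} now gives~\eqref{eq:local} on $U_1$.

\emph{Global step.} Cover $D$ by finitely many open balls in $\Omega$, with connected union, on each of which~\eqref{eq:local} holds for all pairs of labels. Call the coefficients $\alpha^U_{ij}=\alpha^U_{ji}$ and $b^U_{ij}=-b^U_{ji}$, and let $\alpha$ be the largest of the slopes.

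W.h.p.\ each ball, and each non-empty intersection of two balls, contains individuals close to the vertices of a fixed non-degenerate simplex. An affine function of $z$ that is $O(\alpha\eta)$ on these individuals has all its coefficients $O(\alpha\eta)$. Applied to the identity $u_{ij}+u_{jk}+u_{ki}=0$, this shows that $\alpha^U_{ij},\alpha^U_{jk},\alpha^U_{ki}$ agree up to $O(\alpha\eta)$. Applied to an intersection, it shows that overlapping balls have the same slopes and intercepts up to $O(\alpha\eta)$. By connectedness, there are numbers $b_i$, with $b_n=0$, such that $u_{in}=\alpha f_{in}+b_i+O(\alpha\eta)$ on $A_D$. Taking differences gives $H(p_u)\le C\eta\le\eta\ln m$ for large $m$.
\qed\end{proof}

The constant under the square root cannot be lowered. The difficulty in showing this is that a cascade with more than $\sqrt m$ people can be expected to run into itself. We let it do so, and prove that nobody is hit too often.

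\begin{theorem}\label{thm:lower}
Fix $\theta,\varepsilon\in(0,1)$. In a random group, with high probability, there is a bias with at most $m^\theta$ victims that satisfies both Affirmative Action and Double Standard and has
\[
H(p_u)\ge m^{1-n}\exp\Big((1-\varepsilon)\sqrt{2\theta\ln(n-1)\ln m}\Big).
\]
\end{theorem}
\begin{proof}
In this proof $\ell:=\ln m$, and exchanges are identified when their linear forms agree up to sign. Fix $\vartheta$ with $(1-\varepsilon)^2\theta<\vartheta<\theta$. For $k\ge1$ put
\[
L_k:=(n-1)^{1-k}\exp\sqrt{2\vartheta\ln(n-1)\,\ell},\qquad\sigma_k:=L_km^{1-n}.
\]
Completing the square in $k$ shows that, for any constant $C$,
\begin{equation}\label{eq:P}
P:=\sum_{k\ge0}\ \prod_{l=1}^k(CL_l)=m^{\vartheta+o(1)}.
\end{equation}
Let $g:=2\lfloor\gamma\sqrt\ell\rfloor$, with a constant $\gamma>0$ so small that $L_1^g\le m^{(1-\vartheta)/2}$.

All our probability estimates come from one bound. If $\tau_1,\dots,\tau_k$ are linearly independent exchanges, then for any $t_1,\dots,t_k>0$
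\begin{equation}\label{eq:small}
\Pr\big(|\tau_l(f)|\le t_l\text{ for all }l\big)\le\prod_l(Ct_l).
\end{equation}
Indeed, the coordinates $(f_{in}(x))_{i<n}$ of one individual have density at most
\[
C\prod_{i\le n}p_f(y_i|x)\le C\prod_{i<n}\exp\big(-|f_{in}(x)|/(n-1)\big).
\]
The forms involve at most $nk$ individuals and have integer coefficients, so some $k\times k$ minor has modulus at least $1$. Integrating first over the corresponding $k$ coordinates gives~\eqref{eq:small}.

\emph{Step 1: walks.} An \emph{edge} is an exchange with $n$ individuals and $|\tau(f)|\le\sigma_1$. A \emph{walk} of length $k\ge0$ is a sequence $x_0,\tau_1,x_1,\dots,\tau_k,x_k$ in which $x_{l-1}\ne x_l$ are members of the edge $\tau_l$, consecutive edges are different, and
\[
|\tau_l(f)|\le\sigma_l.
\]
It is a non-backtracking walk in the incidence graph of individuals and edges.

If some walk from $x_0$ reaches a set $X$, then there is a \emph{direct} one, in which each $x_{l-1}$ lies neither in $X$ nor in any of $\tau_{l+1},\dots,\tau_k$. To see this, take a shortest sequence reaching $X$, allowing consecutive edges to coincide. A shortcut only moves edges to earlier positions, where the bound $\sigma_l$ is weaker. So this sequence is direct, and in particular it is a walk. The edges of a direct walk are linearly independent modulo the forms that involve only members of $X$.

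\emph{Step 2: the starting point.} An \emph{obstacle} is one of the following:
\begin{itemize}
\item an exchange with fewer than $n$ individuals and $|\tau(f)|\le\sigma_1$;
\item two edges that share at least two individuals;
\item a cycle of $j$ edges, $3\le j\le g$, on $j(n-1)$ individuals, in which consecutive edges share one individual and the other pairs are disjoint.
\end{itemize}
In each case the obstacle consists of $j\le g$ independent forms on at most $j(n-1)$ individuals. For cycles, independence holds because every edge has a member that belongs to no other edge of the cycle. Each individual takes part in at most $Cm^{n-1}$ exchanges. So by~\eqref{eq:small} and~\eqref{eq:P}, the expected number of pairs formed by an obstacle and a direct walk into it is at most $Cg^2(CL_1)^gP=o(m)$. Similarly, a given individual reaches at most $P$ individuals in expectation.

W.h.p.\ $|A_D|\ge cm$. By Markov's inequality, w.h.p.\ we can therefore choose $x_0\in A_D$ that reaches no obstacle and at most $m^\theta$ individuals.

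Let $\mathcal H$ be the set of edges used by walks from $x_0$. All their members are reached. The incidence graph of $\mathcal H$ has no cycle through $g$ or fewer edges, since a shortest one would be an obstacle.

It follows that \emph{any $\ell$ or fewer edges of $\mathcal H$ are linearly independent}. Indeed, in a non-trivial vanishing combination, every individual that occurs does so in at least two edges. Starting from one of these edges, we can move on to another without backtracking in at least two ways at each step. Without short cycles, $g/2$ steps lead to $2^{g/2}>\ell$ different edges.

\emph{Step 3: walks are short.} Choose an integer $T>g$, with $T=O(\sqrt\ell)$, such that $(CL_{T-g})^g\le m^{-2}$. In a walk of length $T$ from $x_0$, the last $g$ edges are distinct, hence independent, and they satisfy $|\tau(f)|\le\sigma_{T-g}$. The expected number of such independent chains in the whole group is at most $m(CL_{T-g})^g\le1/m$. So w.h.p.\ every walk from $x_0$ has length less than $T$.

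\emph{Step 4: nobody is reached too often.} Fix an integer $j>2/(1-\vartheta)$. Suppose there are walks $W_0,\dots,W_j$ from $x_0$ to the same individual, each using an edge that no earlier one uses. Together they use $r\le(j+1)T\le\ell$ edges, which are thus independent.

Build the incidence graph of these edges and all their members, one walk at a time. Each of $W_1,\dots,W_j$ increases the cycle rank. Otherwise it would only attach trees to the previous graph, and a non-backtracking walk with both ends in that graph cannot enter such a tree. Hence the $r$ edges involve at most $(n-1)r+1-j$ individuals.

Record for each edge the walk and the position of its first use. Up to renaming individuals, there are $\exp(O(\sqrt\ell\ln\ell))=m^{o(1)}$ such configurations. No two edges have the same record, and $\prod_l\max(1,CL_l)\le P$. By~\eqref{eq:small}, the expected number of these configurations in the whole group is at most
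\[
m^{o(1)}\,m^{(n-1)r+1-j}\,m^{(1-n)r}P^{j+1}=m^{1+\vartheta-j(1-\vartheta)+o(1)}\to0.
\]

So w.h.p., for every $y$, the walks from $x_0$ to $y$ use at most $jT$ edges in total, and they visit at most $\ell$ individuals. Since there are no short cycles, such a walk is determined by its length and by the individuals it visits at the multiples of $g/2$. As $T/g=O(1)$, there are at most $\Lambda:=\ell^{C}$ walks from $x_0$ to any given individual.

\emph{Step 5: the bias.} Write each exchange as $\tau(f)=\sum_{x\in\tau}\langle a_{\tau,x},\ln p_f(\cdot|x)\rangle$, where every $a_{\tau,x}$ has the form $\mathbf e_i-\mathbf e_{i'}$. Put $t:=\sigma_1/(2n\Lambda)$. We attach a vector $v_W\in\RR^n$ to each walk $W$ from $x_0$. The walk of length $0$ gets $t\mathbf e_1$. If $W$ ends at $x$, and $W'$ extends it through $\tau$ to $y$, then
\[
v_{W'}:=-\frac{\langle a_{\tau,x},v_W\rangle}{2(n-1)}\,a_{\tau,y}.
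\]
By induction, if $W$ has length $k$, any two coordinates of $v_W$ differ by at most $t(n-1)^{-k}=\sigma_{k+1}/(2n\Lambda)$. Let $v(x)$ be the sum of $v_W$ over the walks that end at $x$, and define
\[
p_u(y_i|x)\propto p_f(y_i|x)\exp(v_i(x)).
\]
This bias has at most $m^\theta$ victims. We claim that $|\tau(u)-\tau(f)|\le|\tau(f)|/2$ for every exchange $\tau$. The difference is a sum of at most $n\Lambda$ terms $\langle a_{\tau,x},v_W\rangle$, one for each walk that ends at a member $x$ of $\tau$.

Suppose $\tau$ has fewer than $n$ individuals. If none of them is reached, the difference is zero. Otherwise $\tau$ is not an obstacle, so $|\tau(f)|>\sigma_1$, while the difference is at most $n\Lambda t=\sigma_1/2$ in modulus.

Suppose $\tau$ has $n$ individuals. If a walk can be extended through $\tau$, its term is cancelled exactly by those of its $n-1$ extensions. This also accounts for every walk whose last edge is $\tau$. Any remaining walk, of length $k$ say, fails to extend because $|\tau(f)|>\sigma_{k+1}$. Its term is then at most $|\tau(f)|/(2n\Lambda)$ in modulus. This proves the claim, and both assumptions hold by Lemma~\ref{lem:cycle}.

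\emph{Step 6: the harm.} A non-trivial walk that returns to $x_0$ has length greater than $g$. Hence
\[
u_{12}(x_0)-f_{12}(x_0)\ge t-\Lambda t(n-1)^{-g}\ge t/2.
\]
Suppose that $|u_{12}-\alpha f_{12}-b|\le\alpha h$ on $A_D$. Only $o(m)$ individuals are reached, so w.h.p.\ $A_D$ contains two unreached ones whose values of $f_{12}$ differ by at least $c$. They give $|1-\alpha|+|b|\le C\alpha h$, and then $x_0$ gives $t\le C\alpha h$. The first inequality shows that $\alpha\le2$ or $h\ge c$. In both cases $h\ge ct\ge m^{1-n}L_1\ell^{-C}$. By the choice of $\vartheta$, this exceeds the stated bound for large $m$.
\qed\end{proof}

Together, the two theorems answer our question.

\begin{corollary}
Fix $0<\theta\le1$. In a random group, the supremum of the harm over admissible biases with at most $m^\theta$ victims is
\[
m^{1-n}\exp\Big((1+o(1))\sqrt{2\theta\ln(n-1)\ln m}\Big),
\]
where $o(1)$ tends to zero in probability. The same holds if we require Affirmative Action, Double Standard, or both.
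\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $V=m^\theta$ and Theorem~\ref{thm:lower} with $\varepsilon$ arbitrarily small. For $\theta=1$, use Theorem~\ref{thm:lower} with exponents arbitrarily close to $1$.
\qed\end{proof}

They also show that the gap between monotonicity and the assumptions is not confined to hand-made groups.

\begin{corollary}
In a random group, with high probability, there is a monotone bias with a single victim that satisfies none of the five assumptions.
\end{corollary}
\begin{proof}
By~\eqref{eq:small}, the expected number of pairs $x\ne x'$ with $|f_{ij}(x)-f_{ij}(x')|\le m^{-3/2}$ for some $i\ne j$ is $O(\sqrt m)$. So w.h.p.\ some $x_0\in A_D$ is in no such pair. Multiply $p_f(y_1|x_0)$ by $\exp(m^{-3/2})$ and normalize. No ranking changes. As in Step~6, the harm is at least $cm^{-3/2}$, which exceeds the bound of Theorem~\ref{thm:upper}.
\qed\end{proof}

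\section{Discussion}
The assumptions of~\cite{FC} look alike, but with three or more labels they separate. No Harm, No Foul and Fairness as Optimization essentially say that there is no bias. Affirmative Action, Representation Matters and Double Standard allow a power law, plus an individual deviation whose size we have determined. Monotonicity allows a good deal more.

This matters for audits such as that of~\cite{goethals}, which compare rankings within a group. With two labels, equal rankings imply equal sets of optimal decisions. With more labels, every pairwise ranking can be intact while the best thresholds mistreat a fraction $1-2/n$ of the group. An audit of multi-class scores should therefore also compare optimal assignments of $n$ people to the $n$ labels, as in Lemma~\ref{lem:match}.

Geometrically, the set of biases that preserve all optimal decisions is pointy in the sense of~\cite{EJ}. A single individual of $A_D$ can be moved by at most $m^{1-n}$ times a power of $\ln m$. A coordinated move takes one individual further by a factor that exceeds every power of $\ln m$. Testing one person at a time therefore underestimates the worst case.

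Our results have limits. They are asymptotic, with $n$ fixed, and we do not claim that the second factor is visible in groups of ordinary size. The two bounds match in the leading constant of its exponent, and the lower-order terms remain open. We have not treated the fringe of the population, and we have not determined the sharp rate under monotonicity alone.

\section{Conclusions}
We have measured how much discrimination against individuals is compatible with the belief that group thresholds undo bias exactly. With three or more labels, a practitioner faces two possibilities.
\begin{itemize}
\item The belief is true. Then, away from the fringe of a large random group, the bias is a power law up to $m^{1-n+o(1)}$ on every individual, so $n$ parameters describe it almost perfectly. A harm $K\ge1$ times larger than $m^{1-n}(\ln m)^{2n+2}$ requires at least $\exp((\ln K)^2/(2\ln(n-1)))$ victims.
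\item Somebody is singled out by more than our bound allows. Then all five assumptions are false, even if no ranking has changed, and some unbiased decision cannot be reached by any choice of thresholds.
\end{itemize}
The first possibility is very demanding. In multi-class problems, group thresholds are better regarded as an approximation whose error has to be measured.

\end{document}
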